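\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\real{\mathbb{R}}
\def\mF{\mathcal{F}}
\def\hF{\hat{\mathcal{F}}}
\def\one{\mathbf{1}}

\title{Localized Conformal Prediction:\\ Direct Proofs of the Coverage Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-paragraph proof of Guan's finite-sample marginal coverage theorem for localized conformal prediction. The proof takes the expectation of the inequality that defines the procedure. It needs no lemma, no conditioning and no reduction to ordinary conformal prediction, and it allows ties and data-dependent scores and localizers. We also give short proofs of the local guarantees. In particular, asymptotic conditional coverage follows from one first-moment bound, under a bandwidth condition that is weaker by a logarithmic factor.
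\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a score measuring lack of fit into a prediction set with guaranteed coverage. Suppose that $Z_i=(X_i,Y_i)\in\real^p\times\real$, $i=1,\ldots,n+1$, are independent draws from an unknown law $\mathcal P_{XY}$, and that we see everything except $Y_{n+1}$. For a level $\alpha\in(0,1)$, we want a set $C(X_{n+1})$ with
\begin{equation}\label{eq:goal}
\bP\{Y_{n+1}\in C(X_{n+1})\}\ge\alpha .
\end{equation}
CP obtains one by comparing the test score with an empirical quantile of all the scores \citep{vovk}.

When the law of the score varies with the feature, a local quantile is more informative than a global one. Localized conformal prediction (LCP), due to \citet{guan19,guan}, weights each score by the proximity of its feature to $X_{n+1}$. The weighted $\alpha$ quantile can undercover, so LCP replaces $\alpha$ by a data-dependent level $\tilde\alpha$. The main theorem of \citet[Theorem 2.1]{guan} states that this restores \eqref{eq:goal} for every $\mathcal P_{XY}$.

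We know of three routes to this theorem. Guan conditions on the unordered sample, computes the conditional coverage by a lemma on random permutations, and uses another lemma to move the test score to infinity. \citet[Section 6.3]{hore} introduce a second score, the local rank, identify LCP with full CP for that score, and invoke the validity of full CP. This is now the textbook proof \citep[Proposition 7.9 and Corollary 7.10]{book}. \citet[Theorem 2.1 and Proposition E.1]{son} use the symmetry of the construction to control general monotone losses. Their thresholds are one-sided limits, and a separate reduction recovers LCP for a pre-trained score with bounded range.

In this paper we work with Guan's definition as it stands. It says that at least a fraction $\alpha$ of $n+1$ events occur. These events are equally likely, and the last one is the coverage event. The averaging principle used here is standard. It underlies permutation tests \citep{hoeffding} and conformal risk control \citep{crc,bai}, and the symmetry of $\tilde\alpha$ is already observed in Guan's proof. For the main theorem, our simplification consists in removing the other steps, and we claim no new principle.

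Our contributions are the following.
\begin{itemize}
\item We prove the main theorem, in full generality, with one swap and one expectation. The proof contains no conditional distribution, auxiliary score, order statistic or limit. The same swap gives Guan's exact and approximate conditional coverage theorems.
\item We replace the long proof of Guan's remaining theorem, on asymptotic conditional coverage, by a first-moment argument. This also weakens the bandwidth condition from $nh_n^\beta/\ln n\to\infty$ to $nh_n^\beta\to\infty$.
\end{itemize}
Proofs are collected in the appendices. The proof of the main theorem is in Appendix \ref{app:main}, and can be read directly after its statement.

\section{LCP: Marginal coverage by averaging}

\subsection{Notations}

For a distribution $\mF$ on $\real\cup\{\infty\}$ and $a\in[0,1]$, write
\[
Q(a;\mF)=\inf\{t\in\real:\mF((-\infty,t])\ge a\},\qquad \inf\emptyset=\infty .
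\]
The real-valued score function $V$ may depend on the unordered sample $\{Z_1,\ldots,Z_{n+1}\}$. The localizer $H(x,x')\in[0,1]$ satisfies $H(x,x)=1$ and may depend on the unordered features. It need not be symmetric in $x,x'$. All functions are measurable. Put
\[
V_i=V(Z_i),\qquad H_{ij}=H(X_i,X_j),\qquad B_i=\sum_{j=1}^{n+1}H_{ij},\qquad p_{ij}=\frac{H_{ij}}{B_i},
\]
\[
\hF_i=\sum_{j=1}^{n+1}p_{ij}\delta_{V_j},\qquad
\hF=\sum_{j=1}^{n}p_{n+1,j}\delta_{V_j}+p_{n+1,n+1}\delta_\infty ,
\]
where $\delta_v$ is the unit mass at $v$. The candidate levels and the in-sample coverage at level $a$ are
\[
\Gamma=\Big\{\sum_{j\in I}p_{ij}:1\le i\le n+1,\ I\subseteq\{1,\ldots,n+1\}\Big\},\qquad
S(a)=\frac1{n+1}\sum_{i=1}^{n+1}\one\{V_i\le Q(a;\hF_i)\}.
\]
The finite set $\Gamma$ contains $0$ and $1$. We have $S(0)=0$, and $S(1)=1$ because $\hF_i$ has an atom at $V_i$. Hence the levels selected below exist.

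\subsection{The marginal coverage guarantee}

Theorem \ref{thm:main} is the main result on LCP. Theorem \ref{thm:exact} is its randomized version.

\begin{theorem}[{\citealp[Theorem 2.1]{guan}}]\label{thm:main}
Set $\tilde\alpha=\min\{a\in\Gamma:S(a)\ge\alpha\}$. The events $\{V_{n+1}\le Q(\tilde\alpha;\hF_{n+1})\}$ and $\{V_{n+1}\le Q(\tilde\alpha;\hF)\}$ coincide, and their probability is at least $\alpha$.
\end{theorem}

\begin{remark}
With $H\equiv1$, Theorem \ref{thm:main} is the validity of full CP, which the textbook proof takes as an input. Our proof of the whole theorem has the same steps as a direct proof of this special case. It uses only exchangeability of the data, and is unchanged if $H$ depends on the entire unordered sample, responses included.
\end{remark}

To see why no reduction is needed, regard each sample as carrying its own distribution $\hF_i$ along with its score $V_i$. Relabeling the samples merely reorders the pairs $(V_i,\hF_i)$, so the calibration favors no index. We never have to find out what $\tilde\alpha$ is, or which samples it covers. The prediction set is obtained by inversion.

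\begin{corollary}\label{cor:set}
Let $C(X_{n+1})$ consist of those $y$ for which $V_{n+1}\le Q(\tilde\alpha;\hF)$ when every quantity is computed with $Z_{n+1}=(X_{n+1},y)$. Then \eqref{eq:goal} holds.
\end{corollary}

If the in-sample coverage is made exactly $\alpha$, averaging gives an equality.

\begin{theorem}[{\citealp[Theorem 2.6]{guan}}]\label{thm:exact}
Let $a_1=\tilde\alpha$ and $a_2=\max\{a\in\Gamma:S(a)<\alpha\}$, and define $\lambda\in(0,1]$ by $\lambda S(a_1)+(1-\lambda)S(a_2)=\alpha$. Given the data, take $a^*=a_1$ with probability $\lambda$ and $a^*=a_2$ otherwise. Then $\bP\{V_{n+1}\le Q(a^*;\hF)\}=\alpha$.
\end{theorem}

\section{Local behavior of sample-splitting LCP}

From now on $V$ is a fixed function, for instance one fitted on separate data. Write $S_v$ and $\tilde\alpha(v)$ for $S$ and $\tilde\alpha$ computed with $V_{n+1}=v$. The prediction set for the score is
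\[
C_V(X_{n+1})=\{v:v\le Q(\tilde\alpha(v);\hF)\}.
\]
We take $H(x,x')=\exp\{-d(x,x')/h_n\}$, where $h_n>0$, $d(x,x')\in[0,\infty]$ and $d(x,x)=0$. Let $G_x$ be the distribution function of $V(Z)$ given $X=x$.

\medskip\noindent{\bf Asymptotic conditional coverage.}
For continuous features, informative coverage conditional on $X_{n+1}$ requires assumptions on $\mathcal P_{XY}$ \citep{lei}. We use the following ones.

\begin{assumption}\label{ass}
The feature takes values in a set $\Omega$, and $G_x$ is continuous for each $x\in\Omega$. For some $L>0$ and $\beta\ge0$:
\begin{itemize}
\item[(i)] $|G_x(v)-G_{x'}(v)|\le L\,d(x,x')$ for all $x,x'\in\Omega$ and $v\in\real$;
\item[(ii)] $\bP\{d(x,X)\le h_n\}\ge h_n^\beta/L$ for all $x\in\Omega$;
\item[(iii)] $h_n\to0$ and $nh_n^\beta\to\infty$.
\end{itemize}
\end{assumption}

Assumption 5.1 of \citet{guan}, which asks for $nh_n^\beta/\ln n\to\infty$, implies Assumption \ref{ass} with $\Omega=[0,1]^p$. The next result therefore contains Theorem 5.2 of that paper.

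\begin{theorem}\label{thm:asy}
Under Assumption \ref{ass}, for every $x_0\in\Omega$ and $\varepsilon>0$, as $n\to\infty$,
\begin{align}
&\bP\{V_{n+1}\in C_V(X_{n+1})\mid X_{n+1}=x_0\}\to\alpha,\label{eq:a1}\\
&\bP\{V_{n+1}\le Q(\alpha;\hF)\mid X_{n+1}=x_0\}\to\alpha,\label{eq:a2}\\
&\bP\{\max_v|\tilde\alpha(v)-\alpha|<\varepsilon\mid X_{n+1}=x_0\}\to1.\label{eq:a3}
\end{align}
\end{theorem}

Like Guan, we compare the local rank of $V_i$ with the uniform variable $G_{X_i}(V_i)$. Guan controls all the ranks simultaneously, using a partition into shells, Chernoff and Hoeffding bounds, a union bound and the Dvoretzky--Kiefer--Wolfowitz inequality. We bound only the mean error of one rank, since a vanishing fraction of inaccurate ranks cannot affect the limit of $\tilde\alpha(v)$.

That accuracy on average suffices is known from \citet{dcp} and \citet[Theorem 4.1]{son}. The latter verify it for a box localizer, again with a logarithm in the bandwidth condition. Our verification is short because $d=h_n\ln(1/H)$. Jensen's inequality then bounds the bias in terms of $1/B_i$, the quantity that also bounds the variance.

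\medskip\noindent{\bf Approximate conditional coverage.}
The unadjusted level $\alpha$ has a finite-sample guarantee for a point drawn near $x_0$. Guan deduces it from the covariate shift theorem of \citet{shift}. A swap proves it directly.

\begin{theorem}[{\citealp[Theorem 5.3]{guan}}]\label{thm:approx}
Condition on $X_{n+1}=x_0$, where $\mu=\bE H(x_0,X)>0$. Independently of $Z_1,\ldots,Z_n$, draw $\tilde Z=(\tilde X,\tilde Y)$ with density $H(x_0,x)/\mu$ relative to $\mathcal P_{XY}$. Let $\varepsilon(x_0)=\sup\{|V(x_0,y)-V(x,y)|:d(x_0,x)<\infty,\ y\in\real\}$. Then
\[
\bP\{V(\tilde Z)\le Q(\alpha;\hF)\}\ge\alpha,\qquad
\bP\{V(x_0,\tilde Y)\le Q(\alpha;\hF)+\varepsilon(x_0)\}\ge\alpha .
\]
\end{theorem}

\section{Discussion}

The marginal guarantee of LCP is the expectation of its calibration inequality. The identification with full CP remains useful for transferring other results to LCP, but validity does not depend on it. Local ranks enter our arguments only in Theorem \ref{thm:asy}, where the value of $\tilde\alpha$ matters.

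The first-moment argument has a cost. It proves the stated limits, but does not give the high-probability error bounds that appear inside Guan's proof. For rates of conditional coverage, see \citet{min}.

\appendix

\section{A supplemental lemma}

This lemma is used only for Theorem \ref{thm:asy}, and is proved in Appendix \ref{app:lemma}. For $i=1,\ldots,n+1$, define
\[
T_i=\sum_{j=1}^{n+1}p_{ij}\one\{V_j<V_i\},\qquad U_i=G_{X_i}(V_i),\qquad D_i=|T_i-U_i|+\frac1{B_i}.
\]

\begin{lemma}\label{lem}
Under Assumption \ref{ass}, for all $x_0\in\Omega$ and $i=1,\ldots,n+1$,
\[
\bE[D_i\mid X_{n+1}=x_0]\le\eta_n:=3\sqrt{\frac{eL}{nh_n^\beta}}+Lh_n\ln\frac{2eL}{h_n^\beta},
\]
and $\eta_n\to0$.
\end{lemma}

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $A_i=\{V_i\le Q(\tilde\alpha;\hF_i)\}$. Swapping $Z_i$ and $Z_{n+1}$ exchanges $(V_i,\hF_i)$ with $(V_{n+1},\hF_{n+1})$, and leaves the other pairs and $\Gamma$ unchanged. It therefore fixes $\tilde\alpha$ and turns $A_i$ into $A_{n+1}$. The swap preserves the law of the data, so
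\[
\bP(A_{n+1})=\frac1{n+1}\sum_{i=1}^{n+1}\bP(A_i)=\bE S(\tilde\alpha)\ge\alpha .
\]
Finally, by the definition of an infimum,
\begin{equation}\label{eq:inf}
v\le Q(a;\mF)\iff \mF((-\infty,t])<a\ \text{ for all }t<v .
\end{equation}
Since $\hF_{n+1}$ and $\hF$ agree below $V_{n+1}$, the two events in the theorem coincide.
\end{proof}

Corollary \ref{cor:set} follows because $\{Y_{n+1}\in C(X_{n+1})\}=A_{n+1}$.

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
The same swap fixes $a_1$, $a_2$ and $\lambda$. Hence the variables
\[
c_i=\lambda\one\{V_i\le Q(a_1;\hF_i)\}+(1-\lambda)\one\{V_i\le Q(a_2;\hF_i)\},\qquad i=1,\ldots,n+1,
\]
have a common mean. Their average is $\alpha$, so $\bE c_{n+1}=\alpha$. By \eqref{eq:inf}, $\bE c_{n+1}$ is the required probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:asy}}

\begin{proof}
Work conditionally on $X_{n+1}=x_0$. The $U_i$ are independent and uniform on $[0,1]$, because each $G_x$ is continuous. As $\hF_i$ has finite support, \eqref{eq:inf} gives
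\begin{equation}\label{eq:rank}
V_i\le Q(a;\hF_i)\iff T_i<a .
\end{equation}
In particular, $\tilde\alpha(v)$ depends on $v$ only through its position among $V_1,\ldots,V_n$, so the maximum in \eqref{eq:a3} is over finitely many cases.

Fix $\varepsilon>0$ with $3\varepsilon<\min(\alpha,1-\alpha)$, and let $N=\#\{i\le n:D_i\ge\varepsilon\}$. By Lemma \ref{lem} and Markov's inequality, $\bE N/n\le\eta_n/\varepsilon\to0$. For $i\le n$, replacing $V_{n+1}$ by $v$ moves $T_i$ by at most $p_{i,n+1}\le1/B_i$, so it stays within $D_i$ of $U_i$. Thus, for all $v$,
\begin{align*}
S_v(\alpha-2\varepsilon)&\le\frac{\#\{i\le n:U_i<\alpha-\varepsilon\}+N+1}{n+1},\\
S_v(\alpha+2\varepsilon)&\ge\frac{\#\{i\le n:U_i<\alpha+\varepsilon\}-N}{n+1}.
\end{align*}
The right sides do not involve $v$. By the law of large numbers they tend in probability to $\alpha-\varepsilon$ and $\alpha+\varepsilon$. Also $1/B_{n+1}\le D_{n+1}\to0$ in probability. So, with probability tending to one,
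\[
1/B_{n+1}<\varepsilon\qquad\text{and}\qquad S_v(\alpha-2\varepsilon)<\alpha<S_v(\alpha+2\varepsilon)\ \text{ for all }v .
\]
On this event the partial sums $\sum_{j\le k}p_{n+1,j}\in\Gamma$ climb from $0$ to $1$ in steps smaller than $\varepsilon$, so one of them lies in $[\alpha+2\varepsilon,\alpha+3\varepsilon)$. Since $S_v$ is non-decreasing, $\alpha-2\varepsilon<\tilde\alpha(v)<\alpha+3\varepsilon$ for all $v$. This proves \eqref{eq:a3}.

By \eqref{eq:inf} and \eqref{eq:rank}, the events in \eqref{eq:a1} and \eqref{eq:a2} are $\{T_{n+1}<\tilde\alpha(V_{n+1})\}$ and $\{T_{n+1}<\alpha\}$. Both $T_{n+1}-U_{n+1}$ and $\tilde\alpha(V_{n+1})-\alpha$ tend to zero in probability, and $U_{n+1}$ is uniform. By Slutsky's theorem, both probabilities tend to $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
Draw an independent $Z_*=(X_*,Y_*)\sim\mathcal P_{XY}$ with score $V_*$, and let $j$ range over $\{*,1,\ldots,n\}$. Put $w_j=H(x_0,X_j)$, $W=\sum_jw_j$ and $q=Q(\alpha;\sum_jw_j\delta_{V_j}/W)$, with $q=-\infty$ if $W=0$. Since $w_*\le1$, we have $W\le B_{n+1}$, and so $q\le Q(\alpha;\hF)$. Swapping $Z_*$ and $Z_j$ fixes $q$. Therefore
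\[
\mu\,\bP\{V(\tilde Z)\le Q(\alpha;\hF)\}\ge\bE[w_*\one\{V_*\le q\}]
=\frac{\bE\sum_jw_j\one\{V_j\le q\}}{n+1}\ge\frac{\alpha\,\bE W}{n+1}=\alpha\mu .
\]
For the second claim, $d(x_0,\tilde X)<\infty$ almost surely, so $V(x_0,\tilde Y)\le V(\tilde Z)+\varepsilon(x_0)$.
\end{proof}

\section{Proof of the supplemental lemma}\label{app:lemma}

The two estimates below are versions of familiar facts: the entropy bound for Gibbs weights, and the bound on the inverse moment of a binomial variable \citep[Lemma 4.1]{gyorfi}. Both are proved in place.

\begin{proof}[Proof of Lemma \ref{lem}]
Work conditionally on $X_{n+1}=x_0$, and write $h=h_n$. We have
\[
T_i-U_i=\sum_{j\ne i}p_{ij}\big[\one\{V_j<V_i\}-G_{X_j}(V_i)\big]
+\sum_{j\ne i}p_{ij}\big[G_{X_j}(V_i)-G_{X_i}(V_i)\big]-\frac{U_i}{B_i}.
\]
Given the features and $V_i$, the first sum has independent centered terms, and its variance is at most $\sum_jp_{ij}^2\le1/B_i$. By Assumption \ref{ass}(i) and Jensen's inequality, the second sum has absolute value at most
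\[
Lh\sum_jp_{ij}\ln\frac1{H_{ij}}\le Lh\ln\sum_j\frac{p_{ij}}{H_{ij}}\le Lh\ln\frac{n+1}{B_i},
\]
where $j$ runs over the indices with $H_{ij}>0$. Since $B_i\ge1$, it follows that
\[
\bE D_i\le\bE\,\phi(1/B_i),\qquad \phi(u)=3\sqrt u+Lh\ln\{(n+1)u\}.
\]

To bound the mean of $1/B_i$, fix $X_i=x$ and let $W_1,\ldots,W_n\in[0,1]$ be independent copies of $H(x,X)$. Their mean $m$ is at least $h^\beta/(eL)$ by Assumption \ref{ass}(ii). The sum $B_i$ contains $H_{ii}=1$ and at least $n-1$ such copies. With $0/0=0$, independence and symmetry give
\[
m\,\bE\Big[\frac1{B_i}\,\Big|\,X_i=x\Big]\le\bE\frac{W_1}{1+W_2+\cdots+W_n}\le\bE\frac{W_1}{W_1+\cdots+W_n}\le\frac1n .
\]
Hence $\bE[1/B_i]\le eL/(nh^\beta)$. As $\phi$ is concave and increasing, $\bE D_i\le\phi\big(eL/(nh^\beta)\big)\le\eta_n$. Assumption \ref{ass}(iii) gives $\eta_n\to0$.
\end{proof}

\end{document}
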